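# SUBCLASSIFICATION AFTER SEEING THE OUTCOMES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Propensity score subclasses are meant to be formed before the outcomes are examined. We determine how far the estimated treatment effect can be moved when this rule is broken. First, suppose the analyst chooses the number $K$ of quantile subclasses, up to the full subclassification limit. The attainable estimates then asymptotically fill an interval whose half-width is an explicit positive number of standard errors. That number is always below $\sqrt{2/3}$, and the bound is sharp. Nominal 95% intervals can therefore have coverage as low as 75%, and the smallest universally valid critical value is $1.96+\sqrt{2/3}\approx2.78$. Second, suppose $K$ is given and the analyst chooses among subclasses of nearly equal sizes. We find the exact order of the attainable shift. With $N$ units, even the freedom to round subclass sizes up or down produces an unbounded number of standard errors once $K\gg N^{2/3}/\sqrt{\log N}$.

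## 1 Introduction

Subclassification on the propensity score is one of the oldest ways to adjust for observed confounders (Rosenbaum and Rubin, 1983, 1984). A fixed number of subclasses leaves residual bias. Wang, Zhang, Richardson and Zhou (2016) therefore let the number $K$ grow with the sample size $N$, and obtained root-$N$ consistency when
$$K/\sqrt N\to\infty\qquad\text{and}\qquad K\log K/N\to0. \tag{1.1}$$
The second condition serves to keep both treatment groups in every subclass. For practical use they proposed *full subclassification*, which takes the largest $K$ with that property.

One argument for their proposal is objectivity in the sense of Rubin (2007), since the outcomes play no part in choosing $K$. It is not obvious that anything is at stake here. Different prespecified values of $K$ in the range (1.1) give asymptotically equivalent estimators, and for kernel-based semiparametric estimators such equivalences are known to hold uniformly over ranges of bandwidths (Escanciano, Jacho-Chávez and Lewbel, 2014). On the other hand, changing $K$ moves almost every cut-off point, and there are nearly $N$ values to try.

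In this paper, we ask how much an analyst who has seen the outcomes can gain by choosing the subclasses. The answer depends on what may be chosen.

| The analyst chooses | The gain is $o_p(N^{-1/2})$ if and only if |
|---|---|
| the number of quantile subclasses, up to $K$ | $K=o(N/\log N)$ |
| the $K$ subclass sizes, each within two units of $N/K$ | $K=o(N^{2/3}/\sqrt{\log N})$ |
| the $K$ subclass sizes, each within 25% of $N/K$ | $K=o(\sqrt N)$ |

Full subclassification sits exactly at the first threshold. There the gain, measured in standard errors, converges to a constant that we compute. Poor overlap makes the individual estimates noisier, but it also limits how finely one can subclassify. The two effects offset each other, which gives the universal bound $\sqrt{2/3}$. To our knowledge neither this constant nor these thresholds have been identified before.

Section 2 fixes notation. Section 3 states the results and compares them with earlier work, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

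## 2 Background

### 2.1 The score and the estimand

We observe $N$ independent copies of $(Z,X,Y)$, consisting of a binary treatment, covariates and an outcome. Units are ranked by a score $S=s(X)$, with ties broken at random. The score is fixed for now, and estimated scores are treated in Section 3.3. Let $U$, uniform on $[0,1]$, be the population rank of a unit, and put
$$p(u)=pr(Z=1\mid U=u),\quad \mu_z(u)=E(Y\mid U=u,Z=z),\quad v_z(u)=\operatorname{Var}(Y\mid U=u,Z=z).$$
The estimand is $\Delta=\int_0^1(\mu_1-\mu_0)$. It is the average treatment effect if assignment is strongly ignorable and the propensity score is a function of $S$ (Rosenbaum and Rubin, 1983). Theorems 1 and 2 do not require this interpretation.

**Assumption 1.** For some $L$, we have $|Y|\le L$, the functions $p,\mu_z,v_z$ are $L$-Lipschitz, and $p,\,1-p,\,v_z\ge1/L$ for $z=0,1$.

Write $\eta=\min_u\min\{p(u),1-p(u)\}$ and $\kappa=-\log(1-\eta)$. Define
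$$\sigma^2=\int_0^1\Big(\frac{v_1}{p}+\frac{v_0}{1-p}\Big)+\operatorname{Var}\{\mu_1(U)-\mu_0(U)\},\qquad
\tau^2=\int_0^1\Big\{\frac{(1-p)v_1}{p^2}+\frac{p\,v_0}{(1-p)^2}\Big\}.$$

### 2.2 Subclassification estimators

Label the units so that $U_1<\dots<U_N$. A vector $t$ of integers $0=t_0<\dots<t_K=N$ defines subclasses $B_k=(t_{k-1},t_k]$ of sizes $n_k$. An interval of units is *mixed* if it contains both treatment groups. When every $B_k$ is mixed, the estimator
$$\hat\Delta(t)=\sum_{k=1}^K\frac{n_k}{N}(\bar Y_{1k}-\bar Y_{0k})$$
is well-defined, where $\bar Y_{zk}$ is the mean outcome of group $z$ in $B_k$.

The quantile cut-offs $t_k=\lfloor kN/K\rfloor$ give the estimator $\hat\Delta_K$. Let $\mathcal K$ be the set of $K\ge N^{0.3}$ for which $\hat\Delta_K$ is well-defined. The lower limit keeps residual confounding negligible. Full subclassification uses $K_{\max}=\max\mathcal K$.

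As a prespecified benchmark we take $\hat\Delta_\circ=\hat\Delta_{\lceil\sqrt N\rceil}$. It satisfies $\sqrt N(\hat\Delta_\circ-\Delta)\to_d N(0,\sigma^2)$; see Lemma 2. Departures from it are measured by
$$D(t)=\sqrt N\{\hat\Delta(t)-\hat\Delta_\circ\},\qquad D_K=\sqrt N(\hat\Delta_K-\hat\Delta_\circ).$$
Let $\hat\sigma$ be any consistent estimator of $\sigma$, such as the plug-in estimator from the benchmark subclasses.

## 3 Methodology

### 3.1 Searching over the number of subclasses

Consider plotting the estimate against $K$. Our first result says that the plot converges to a solid parabolic region.

**Theorem 1.** *Under Assumption 1, the random set*
$$\{(K\log N/N,\ D_K):K\in\mathcal K\}$$
*converges in probability, in Hausdorff distance, to*
$$\{(x,y):\ 0\le x\le\kappa,\ \ y^2\le\tfrac23\tau^2x\}.$$

In particular, a search over all $K\in\mathcal K$ below a deterministic cap is asymptotically harmless exactly when the cap is $o(N/\log N)$. This is the second condition in (1.1). Since $K_{\max}\log N/N\to_p\kappa>0$, a search that extends to full subclassification lies just outside that range.

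**Corollary 1.** *Let $\rho=(2\kappa\tau^2/3)^{1/2}/\sigma$ and let $G$ be standard normal. Under Assumption 1,*
$$\max_{K\in\mathcal K}\frac{\sqrt N\,|\hat\Delta_K-\Delta|}{\hat\sigma}\ \to_d\ |G|+\rho .$$
*Moreover $0<\rho<\sqrt{2/3}$, and the supremum of $\rho$ over all laws satisfying Assumption 1 is $\sqrt{2/3}$. Hence*
$$\hat\Delta_{\hat K}\pm\big(z_{1-\alpha/2}+\sqrt{2/3}\big)\,\hat\sigma/\sqrt N$$
*has asymptotic coverage at least $1-\alpha$ for every data-dependent $\hat K\in\mathcal K$. No smaller critical value has this property for all such laws.*

The following values come from Corollary 1 when $p$ and $\mu_1-\mu_0$ are constant and $v_0=v_1$. The last row is the limiting coverage of the usual 95% interval under the least favourable choice of $K$.

| $p$ | 0.5 | 0.3 | 0.1 | $\downarrow0$ |
|---|---|---|---|---|
| $\rho$ | 0.68 | 0.65 | 0.75 | 0.82 |
| Coverage | 0.80 | 0.81 | 0.77 | 0.75 |

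The loss is substantial even when treatment is assigned by a fair coin.

### 3.2 Searching over the cut-off points

Announcing $K$ does not determine the subclasses, because their sizes are usually required to be only approximately equal. Put $m=N/K$. Let $\mathcal T(K,r)$ be the set of cut-off vectors with $K$ subclasses and $|n_k-m|\le r$ for all $k$. If $m$ is not an integer, $\mathcal T(K,1)$ consists of the ways of rounding $m$ up or down.

**Theorem 2.** *Suppose Assumption 1 holds. Let $K$ and $r$ be deterministic sequences with $N^{0.3}\le K\le\kappa N/(2\log N)$. Assume either that $2\le r\le m/4$, or that $r=1$ and the fractional part of $m$ lies in $[1/4,3/4]$. Put*
$$\Gamma=\frac{K^{3/2}r^{1/2}}{N}\Big(\log\frac{N}{Kr}\Big)^{3/4}.$$
*With probability tending to one, $\hat\Delta(t)$ is well-defined throughout $\mathcal T=\mathcal T(K,r)$. For some $c>0$ depending only on $L$,*
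$$\max_{\mathcal T}|D(t)|=O_p(\Gamma)+o_p(1),\qquad \max_{\mathcal T}D(t)\ge c\Gamma-o_p(1),\qquad \min_{\mathcal T}D(t)\le-c\Gamma+o_p(1).$$

Taking $r=2$ and $r=m/4$ gives the last two rows of the table in Section 1. For example, $K\approx N^{3/4}$ satisfies (1.1), yet rounding alone can then move the estimate by order $N^{1/8}(\log N)^{3/4}$ standard errors in either direction. With a 25% tolerance, the shift diverges for every $K$ satisfying (1.1). No fixed critical value can repair these cases.

### 3.3 Application to estimated scores and doubly robust estimation

A score fitted on independent data can be treated as fixed. For a score fitted on the same data, we discretize the parameter estimate, as in Abadie and Imbens (2016). Suppose that assignment is strongly ignorable with propensity score $\pi(X;\beta)$, $\beta\in\mathbb R^d$. Let $P_b$ be the law with the same covariates and potential outcomes, but with propensity score $\pi(X;b)$.

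**Proposition 1.** *Suppose that, for $b$ near $\beta$, $\sup_x|\pi(x;b)-\pi(x;\beta)|\le L\|b-\beta\|$ and the score $\pi(X;b)$ satisfies Assumption 1 under $P_b$ with the same $L$. Suppose also that the corresponding $\kappa,\tau,\sigma$ are continuous at $b=\beta$. Let $\hat\beta$ be root-$N$ consistent with values in $\delta N^{-1/2}\mathbb Z^d$, for a fixed $\delta>0$. Then Theorems 1 and 2 hold when the units are ranked by $\pi(X;\hat\beta)$.*

Estimating the score can change the variance of the benchmark, but it leaves the attainable shift unchanged. A valid interval centred at $\hat\Delta_\circ$ remains valid when recentred at any $\hat\Delta_{\hat K}$ and widened on each side by $\sqrt{2/3}\,\hat\sigma/\sqrt N$.

Wang et al. (2016) also use subclassification weights in a doubly robust estimator. Given fitted outcome regressions $\hat b_z$, it equals $N^{-1}\sum_i(\hat b_1-\hat b_0)(X_i)$ plus the subclassification estimator applied to $Y-\hat b_Z(X)$. This augmentation does not remove the effect of searching.

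**Proposition 2.** *Let $\hat b_z=\hat\gamma_z^\top\varphi$ with $\hat\gamma_z\to_p\gamma_z$. Suppose the finitely many coordinates of $\varphi(X)$ are bounded, and that their means and variances given $(U=u,Z=z)$ are Lipschitz in $u$. If the residual $Y-\gamma_Z^\top\varphi(X)$ satisfies Assumption 1, then Theorems 1 and 2 hold for the doubly robust estimator, with $\tau$ computed from that residual.*

### 3.4 Relation to bandwidth snooping and matching theorems

The closest statistical result is the bandwidth snooping adjustment of Armstrong and Kolesár (2018). Their estimators differ at first order from one bandwidth to another, and their critical value grows like the square root of the iterated logarithm of the bandwidth ratio. Our estimators all have the same linear term. The effect comes entirely from a quadratic remainder, of the kind studied by Cattaneo, Crump and Jansson (2014), which is negligible for each single $K$.

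Miller and Siegmund (1982) treat the selection of one cut-off point, and Fisher (2020) treats the selection of an adjustment variable. Myers and Louis (2007) choose propensity score strata to reduce mean squared error. None of these works gives the range of estimates attainable with a growing number of subclasses.

The proof of Theorem 1 splits a histogram into the triangular kernel obtained by averaging over shifts (Scott, 1985) and an oscillating remainder. As $K$ varies, the remainders behave like ordinates of a periodogram (An, Chen and Hannan, 1983).

The exponent $3/4$ in Theorem 2 is that of the matching theorems of Shor (1986) and Leighton and Shor (1989); see Talagrand (2014). We borrow two ideas from that literature: an orthogonal decomposition of a curve by scales, and a lower bound built from flat triangles. They appear in forms close to ours in Ding and Wirth (2023) and Otto, Palmieri and Wagner (2025). Those results concern sums of independent noise under a curve. Here the process is a quadratic form in which neighbouring cut-offs share observations, so we give a full proof.

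## 4 Discussion

An outcome-free rule for forming many subclasses has first-order value, and it should specify the rounding convention as well as $K$. If the cut-offs cannot be fixed in advance, Theorem 2 shows that $K$ of order $N^{1/3}$ is safe even with a 25% tolerance on the sizes.

Our results are asymptotic. The approximations behind Theorem 1 improve only at logarithmic rates, and we have not assessed them by simulation. We assume bounded outcomes and strict positivity, Proposition 1 requires a discretized estimate, and Theorem 2 identifies an order but not a constant. We have not studied a simultaneous search over subclasses and propensity score models.

---

# SUPPLEMENTARY MATERIAL

## S1 Notation and preliminary lemmas

Constants $c,C>0$ depend only on $L$ and may change between occurrences. All arguments allow the law to vary with $N$ while $L$ stays fixed. The standard concentration inequalities used below are in Boucheron, Lugosi and Massart (2013).

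By Chernoff bounds, with probability tending to one,
$$|U_i-i/N|\le N^{-0.4},\qquad |U_j-U_i|\le C(|j-i|+\log N)/N\qquad\text{for all }i,j.$$
We condition on values of the $U_i$ with these properties. The pairs $(Z_i,Y_i)$ are then independent. Put $p_i=p(U_i)$, $\mu_{zi}=\mu_z(U_i)$ and
$$e_i=Z_i-p_i,\qquad \varepsilon_i=Y_i-\mu_{Z_ii},\qquad \xi_i=\Big\{\frac{Z_i}{p_i^2}+\frac{1-Z_i}{(1-p_i)^2}\Big\}\varepsilon_i .$$
Given $\mathbf Z=(Z_1,\dots,Z_N)$, the $\xi_i$ are independent, centred and bounded, with variances $V_i\ge c$.

Write $x(B)=\sum_{i\in B}x_i$. For an interval $I$, let $M(I)$ be the maximum of $|x(B)|$ over subintervals $B\subset I$ and over the four sequences $x=e,\ \xi,\ Z\varepsilon,\ (1-Z)\varepsilon$. The maximal form of Hoeffding's inequality gives
$$pr\{M(I)>y\sqrt{|I|}\}\le Ce^{-cy^2}. \tag{S1.1}$$

The first lemma is a variant of the longest-run law of Erdős and Rényi (1970).

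**Lemma 1.** *Fix $0<\delta<1/4$. With probability tending to one, every interval of length at least $(1+\delta)\kappa^{-1}\log N$ is mixed, and no $K$ with $\lceil N/K\rceil\le(1-\delta)\kappa^{-1}\log N$ belongs to $\mathcal K$.*

*Proof.* The first claim fails with probability at most $2N^{-\delta}$. For the second, Lipschitz continuity gives $c_\delta N$ consecutive units for which one fixed treatment has probability at least $e^{-\kappa(1+\delta/2)}$. For $K$ as stated, at least $c_\delta K/2$ subclasses lie among these units. They are independently unmixed, each with probability at least $N^{-1+\delta/2}$. Thus $pr(K\in\mathcal K)\le\exp(-N^{\delta/3})$ for large $N$. Sum over $K\le N$. ∎

Call an interval *regular* if its length lies between $(2\kappa)^{-1}\log N$ and $2N^{0.7}$. By Lemma 1, all subclasses in Theorems 1 and 2 are regular and mixed with probability tending to one.

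For an interval $B$ of length $n$, put $\bar p=p(B)/n$, $\bar e=e(B)/n$ and $\hat p=\bar p+\bar e$. Set $R(B)=0$ if $B$ is unmixed, and otherwise
$$R(B)=\bar e^{\,2}\sum_{i\in B}\Big\{\frac{Z_i}{\bar p^2\hat p}-\frac{1-Z_i}{(1-\bar p)^2(1-\hat p)}\Big\}\varepsilon_i .$$
Then
$$E\{R(B)\}=0,\qquad |R(B)|\le Cn,\qquad |R(B)|\le CM(B)^3/n^2. \tag{S1.2}$$
The last bound is immediate when $|\bar e|\le\eta/2$. Otherwise $M(B)\ge\eta n/2$, and it follows from the preceding bound. Finally, define
$$Q(t)=\sum_k\frac{\xi(B_k)e(B_k)}{n_k},\qquad \tilde\Delta=\frac1N\sum_i\Big\{\mu_{1i}-\mu_{0i}+\Big(\frac{Z_i}{p_i}-\frac{1-Z_i}{1-p_i}\Big)\varepsilon_i\Big\},$$
and write $Q_K$ for $Q$ at the quantile cut-offs.

**Lemma 2.** *(i) Uniformly over all $t$ with regular mixed subclasses,*
$$N\{\hat\Delta(t)-\tilde\Delta\}=-Q(t)+\sum_kR(B_k)+O_p(N^{0.4}).$$
*(ii) Uniformly over $K\in\mathcal K$ with $N/K\ge\log^3N$, we have $\hat\Delta_K-\tilde\Delta=o_p(N^{-1/2})$. In particular, unconditionally, $\sqrt N(\hat\Delta_\circ-\Delta)\to_dN(0,\sigma^2)$.*

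*(iii) Uniformly over the remaining $K\in\mathcal K$, we have $D_K=-Q_K/\sqrt N+o_p(1)$.*

*Proof.* (i) Let $\bar\mu_1$ be the average of $\mu_{1i}$ over a subclass $B$. The treated-group terms in $B$ contribute
$$\sum_BZ_i\varepsilon_i\Big(\frac1{\hat p}-\frac1{p_i}\Big)+\frac1{\hat p}\sum_BZ_i(\mu_{1i}-\bar\mu_1). \tag{S1.3}$$
On $B$, both $p_i$ and $\mu_{1i}$ vary by $O(n/N)$. By Hoeffding's inequality and a union bound, the following holds with probability tending to one for all regular $B$. We have $|\bar e|\le C\sqrt{\log N/n}$, and each of
$$\sum_BZ_i\varepsilon_i(\bar p^{-1}-p_i^{-1}),\qquad \sum_BZ_i\varepsilon_i(\bar p^{-2}-p_i^{-2}),\qquad \sum_Be_i(\mu_{1i}-\bar\mu_1)$$
is $O\{(n/N)\sqrt{n\log N}\}$.

Now use the identity $\hat p^{-1}=\bar p^{-1}-\bar e\,\bar p^{-2}+\bar e^{\,2}\bar p^{-2}\hat p^{-1}$. Up to an error of the order just displayed, the first term of (S1.3) is the treated part of $-\xi(B)\bar e+R(B)$.

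If $n\ge\log^2N$, then $\hat p\ge\eta/2$. Since $\sum_Bp_i(\mu_{1i}-\bar\mu_1)=O(n^3/N^2)$, the second term of (S1.3) is $(n/N)\,O(\sqrt{n\log N}+n^2/N)$. If $n<\log^2N$, that term is deterministically $(n/N)\,O(n)$. The control group is symmetric. Summing over subclasses proves (i), because $\sum n_k/N=1$ and $n_k\le2N^{0.7}$.

(ii) Here $|\bar e|\le C/\log N$ in every subclass, on an event determined by $\mathbf Z$ whose probability tends to one. Given $\mathbf Z$, the quantity $-Q_K+\sum_kR(B_k)$ is then linear in the $\varepsilon_i$ with coefficients $O(1/\log N)$. Hoeffding's inequality bounds its maximum over $K$ by $O_p(\sqrt{N/\log N})$. Unconditionally, $\tilde\Delta$ is an average of independent identically distributed terms with mean $\Delta$ and variance $\sigma^2$.

(iii) Put $m=N/K$. By (S1.1) and (S1.2), the $R(B_k)$ are independent and centred, are bounded by $Cm$, and have variance at most $C/m$. Bernstein's inequality gives, except with probability $N^{-2}$,
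$$\Big|\sum_kR(B_k)\Big|\le C\big(\sqrt{K\log N/m}+m\log N\big).$$
This is $o(\sqrt N)$ uniformly for $c\log N\le m\le\log^3N$. Take a union bound, then apply (i), and apply (ii) to $\hat\Delta_\circ$. ∎

The first part of the next lemma is the Lindeberg argument of Chatterjee (2005).

**Lemma 3.** *Let $\zeta$ have independent centred coordinates bounded by $C$. Let $\zeta^G$ be a centred Gaussian vector with the same covariance. For finite $\mathcal A\subset\mathbb R^N$,*
$$\Big|E\max_{a\in\mathcal A}a^\top\zeta-E\max_{a\in\mathcal A}a^\top\zeta^G\Big|\le C\Big(\sum_i\max_{\mathcal A}|a_i|^3\Big)^{1/3}\log^{2/3}|\mathcal A|,\qquad \operatorname{Var}\max_{\mathcal A}a^\top\zeta\le C\max_{\mathcal A}\|a\|^2.$$

*Proof.* The function $\lambda^{-1}\log\sum_a\exp(\lambda a^\top x)$ is within $\lambda^{-1}\log|\mathcal A|$ of the maximum. Its third derivative in $x_i$ is at most $8\lambda^2\max_{\mathcal A}|a_i|^3$ in absolute value. Replace the coordinates one at a time, use Taylor's theorem, and optimize over $\lambda$.

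If $a^*$ attains the maximum, resampling $\zeta_i$ lowers the maximum by at most $C|a_i^*|$. The one-sided Efron–Stein inequality then gives the variance bound. ∎

We also use the Sudakov–Fernique inequality: if centred Gaussian vectors satisfy $E(G_a-G_b)^2\ge E(G'_a-G'_b)^2$ for all $a,b$, then $E\max G_a\ge E\max G'_a$. The expected maximum of $n\ge2$ independent standard normals is at least $c\sqrt{\log n}$, and is asymptotic to $\sqrt{2\log n}$.

## S2 Proof of Theorem 1

For an integer $\ell$ between $(2\kappa)^{-1}\log N$ and $\log^3N$, let $\mathcal K_\ell=\{K:\lfloor N/K\rfloor=\ell\}$. This set consists of $\{1+o(1)\}N/\ell^2$ consecutive integers. For $K\in\mathcal K_\ell$ define the matrices
$$P_K(i,j)=\sum_k\frac{I(i,j\in B_k)}{n_k},\qquad T_\ell(i,j)=\frac{(\ell-|i-j|)_+}{\ell^2},\qquad A_K=P_K-T_\ell .$$
Their entries are $O(1/\ell)$ and vanish for $|i-j|>\ell$. We have $Q_K=\xi^\top T_\ell e+W_K$, where $W_K=\xi^\top A_Ke$.

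**Step 1: covariances.** We show that, with probability tending to one and uniformly in $\ell$ and $K,K'\in\mathcal K_\ell$,
$$\operatorname{cov}(W_K,W_{K'}\mid\mathbf Z)=\frac N\ell\Big\{\frac{\tau^2}3I(K=K')+o(1)\Big\}\quad\text{if }K=K'\text{ or }|K-K'|\ge\log N. \tag{S2.1}$$

The covariance equals $\sum_iV_i(A_Ke)_i(A_{K'}e)_i$. Changing one $Z_j$ changes this sum by $O(1)$. By the bounded differences inequality, all these sums are within $C\sqrt{N\log N}=o(N/\ell)$ of their means, with probability tending to one.

Let $\psi$ be the integrand in the definition of $\tau^2$. Since $V_i$ depends only on $Z_i$, we have $E(V_ie_je_{j'})=0$ for $j\ne j'$. For $0<|i-j|\le\ell$ we have $E(V_ie_j^2)=\psi(i/N)+o(1)$. The terms with $j=i$ contribute $O(N/\ell^2)$. The mean is therefore
$$\sum_{i\neq j}\psi(i/N)A_K(i,j)A_{K'}(i,j)+o(N/\ell).$$

Write $\langle x\rangle$ for the fractional part of $x$. Units $i$ and $i+d$ share a subclass exactly when $\langle-iK/N\rangle\ge dK/N$. With $\chi_s(x)=I(\langle x\rangle\ge s)-(1-s)$, this gives
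$$A_K(i,i+d)=\ell^{-1}\chi_{dK/N}(-iK/N)+O(\ell^{-2}),\qquad1\le d\le\ell .$$
By symmetry of the matrices, the mean becomes
$$\frac{2N}{\ell^2}\sum_{d=1}^{\ell}\Big[\frac1N\sum_{i=1}^N\psi(i/N)\,\chi_{dK/N}(-iK/N)\,\chi_{dK'/N}(-iK'/N)\Big]+o(N/\ell). \tag{S2.2}$$

Take any sequence of pairs with $|K-K'|\ge\log N$, so that $1\ll|K-K'|\ll K\ll N$. For a fixed nonzero integer vector $(a,b,b')$, the integer
$$a+bK+b'K'=a+(b+b')K+b'(K'-K)$$
is eventually nonzero and smaller than $N$ in absolute value. The corresponding exponential sum over $i=1,\dots,N$ then vanishes. By Weyl's criterion, the points $(i/N,-iK/N,-iK'/N)$ become equidistributed on the three-dimensional torus, and hence uniformly so over boxes.

Since $\psi$ is Lipschitz and $\int_0^1\chi_s=0$, the bracket in (S2.2) tends to zero uniformly in $d$. If $K=K'$, the same argument in two dimensions shows that the bracket is $\tau^2s(1-s)+o(1)$ with $s=d/\ell$. As $2\int_0^1s(1-s)\,ds=1/3$, (S2.1) follows.

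**Step 2: the common term.** The mean of $\|T_\ell e\|^2$ is $O(N/\ell)$. Bounded differences give $\|T_\ell e\|^2\le CN/\ell\le CN/\log N$ for all $\ell$, with probability tending to one. There are at most $\log^3N$ values of $\ell$. Hoeffding's inequality given $\mathbf Z$ therefore yields
$$\max_\ell|\xi^\top T_\ell e|=O_p\big(\sqrt{N\log\log N/\log N}\big).$$
By Lemma 2, uniformly over $K\in\mathcal K$, we have $D_K=-W_K/\sqrt N+o_p(1)$ when $N/K<\log^3N$, and $D_K=o_p(1)$ otherwise.

**Step 3: the points approach the region.** Given $\mathbf Z$, $W_K$ is a sum of independent bounded centred terms, with variance given by (S2.1). For fixed $\delta>0$, Bernstein's inequality gives
$$pr\Big\{\frac{W_K^2}N>(1+\delta)\frac{2\tau^2\log N}{3\ell}\ \Big|\ \mathbf Z\Big\}\le N^{-1-\delta+o(1)}.$$
Sum over $K$ and note that $K/N=\{1+o(1)\}/\ell$. Lemma 1 gives $K_{\max}\log N/N\le\kappa+o_p(1)$. Hence the whole random set lies within $o_p(1)$ of the limiting region.

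**Step 4: the points fill the region.** Fix $0<x<\kappa$ and $0<\alpha<1$, and take $\ell=\lceil x^{-1}\log N\rceil$. By Lemma 1, $\mathcal K_\ell\subset\mathcal K$ with probability tending to one. Choose a deterministic set $\mathcal K'\subset\mathcal K_\ell$ of $\lceil N^\alpha\rceil$ integers that are at least $\log N$ apart.

Condition on $\mathbf Z$ satisfying (S2.1), and replace $\xi$ by its Gaussian counterpart. Sudakov–Fernique, applied in both directions against independent normals, shows that the expected maximum of $W_K$ over $\mathcal K'$ is
$$\{1+o(1)\}\Big(\frac{\tau^2N}{3\ell}\Big)^{1/2}(2\alpha\log N)^{1/2}=\{1+o(1)\}\Big(\frac{2\alpha\tau^2xN}3\Big)^{1/2}.$$
Apply Lemma 3 to the vectors $A_Ke$, whose coordinates are bounded. Restoring $\xi$ changes the expectation by $O(N^{1/3}\log^{2/3}N)$, and the variance of the maximum is $O(N/\ell)=o(N)$. The same holds for $-W_K$.

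Thus the random set has points converging in probability to $(x,\pm\sqrt{2\alpha\tau^2x/3})$. Such points are dense in the limiting region. Taking a finite net of them completes the proof. ∎

## S3 Proof of Corollary 1

Theorem 1 gives $\max D_K\to_p\sigma\rho$ and $\min D_K\to_p-\sigma\rho$. Together with Lemma 2(ii), this proves the convergence in distribution.

Both $(1-p)/p$ and $p/(1-p)$ are at most $(1-\eta)/\eta$, so $\tau^2\le\sigma^2(1-\eta)/\eta$. Also
$$\kappa=\log\Big(1+\frac\eta{1-\eta}\Big)<\frac\eta{1-\eta}.$$
Hence $\kappa\tau^2<\sigma^2$. If $p\equiv\eta$, $v_0=v_1$ and $\mu_1-\mu_0$ is constant, then
$$\frac{\kappa\tau^2}{\sigma^2}=-\log(1-\eta)\,\frac{(1-\eta)^3+\eta^3}{\eta(1-\eta)}\to1\quad\text{as }\eta\downarrow0 .$$
Choosing $\hat K$ to maximize $|\hat\Delta_K-\Delta|$ shows that the critical value cannot be lowered. ∎

## S4 Proof of Theorem 2

### S4.1 Reduction

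Every subclass has at least $3m/4\ge1.5\kappa^{-1}\log N$ units, so Lemma 1 gives well-definedness. Put $\nu=m/r\ge4$ and
$$\Lambda=\sqrt N\,\Gamma=K\nu^{-1/2}\log^{3/4}\nu,\qquad q(t)=m^{-1}\sum_k\xi(B_k)e(B_k).$$
We may assume $\nu\le K$. Indeed, along a subsequence with $\nu>K$ we have $K<\sqrt N$ and $\Gamma\to0$. Increasing $r$ to $m/K$ then enlarges $\mathcal T$, makes $\nu=K$, and keeps $\Gamma\to0$.

For $1\le j\le K$, let $I_j=((j-1)m,(j+2)m]\cap[1,N]$ and $M_j=M(I_j)$. For $t\in\mathcal T$, at most two subclasses have their left cut-off in $[(j-1)m,jm)$, and they lie in $I_j$. Windows whose indices differ by at least three are disjoint. By (S1.1) and Chebyshev's inequality, with probability tending to one,
$$\sum_jM_j^2\le CKm,\qquad\sum_jM_j^3\le CKm^{3/2}. \tag{S4.1}$$
On this event, $\sum_k|R(B_k)|\le CKm^{-1/2}$ and $|Q(t)-q(t)|\le CK/\nu$ throughout $\mathcal T$. Since $m\ge\nu$, Lemma 2 gives
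$$\max_{\mathcal T}|\sqrt N D(t)+q(t)|\le CK\nu^{-1/2}+o_p(\sqrt N). \tag{S4.2}$$

Let $\nu_0$ be a sufficiently large constant. If $\nu<\nu_0$, the upper bound follows from (S4.1), which gives $|q(t)|\le CK$. The lower bound follows from the case $\nu=\nu_0$ by decreasing $r$. We therefore assume $\nu_0\le\nu\le K$.

We describe cut-offs by curves $f$, through
$$t_k(f)=\lfloor km+rf(k)\rfloor,$$
and write $q(f)$ for $q(t(f))$.

### S4.2 Upper bound

Let $J=\lfloor\log_2\nu\rfloor$ and $\theta=J^{-1/2}$. Let $K'\le2K$ be the least multiple of $2^J$ that is at least $K$. Set $\xi_i=e_i=0$ for $i>N$.

We work with 2-Lipschitz curves on $[0,K']$ that vanish at both ends. Their subclasses have lengths between $m/3$ and $2m$. Every $t\in\mathcal T$ is represented by a 1-Lipschitz curve that is linear between integers and vanishes on $[K,K']$.

**Increments.** For two curves $f,\tilde f$ with cut-offs $t,\tilde t$, write $q(f)-q(\tilde f)=\xi^\top Ae$, where
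$$A=m^{-1}\sum_k\big(1_{B_k}1_{B_k}^\top-1_{\tilde B_k}1_{\tilde B_k}^\top\big).$$
The Frobenius and operator norms satisfy
$$\|A\|_F^2\le C\min\Big(K,\ \sum_k\frac{|t_k-\tilde t_k|}m\Big),\qquad\|A\|^2\le C\min\Big(1,\ \max_k\frac{|t_k-\tilde t_k|}m\Big). \tag{S4.3}$$
The first bound counts the nonzero entries, which equal $\pm1/m$. For the second, $\|A\|\le C$ always holds. If $d=\max_k|t_k-\tilde t_k|\le m$, each summand of $A$ has squared norm at most $Cd/m$, and their supports have bounded overlap.

Hoeffding's lemma given $\mathbf Z$ yields $E\exp(\lambda\xi^\top Ae)\le E\exp(C\lambda^2\|Ae\|^2)$. For an independent standard normal vector $G$ and $s>0$, it also yields
$$E\exp(s\|Ae\|^2)=E\exp(\sqrt{2s}\,G^\top Ae)\le E\exp(s\|A^\top G\|^2).$$
Evaluating the last expectation gives
$$E\exp(\lambda\xi^\top Ae)\le\exp(C\lambda^2\|A\|_F^2)\qquad\text{whenever }|\lambda|\,\|A\|\le c. \tag{S4.4}$$

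**Coding a curve.** Let $f$ represent an element of $\mathcal T$. For $0\le j\le J$, let $g_j$ be its linear interpolant at the multiples of $2^j$. Let $f_j$ be the interpolant obtained after rounding these node values to the nearest multiple of $\theta2^j$. Then $f_j$ is 2-Lipschitz and $\|f_j-f\|_\infty\le2^j$. Put $f_{J+1}=0$.

For $j<J$ we have $(f_j-f_{j+1})(i2^j)=\theta2^jc_{ji}$ with integers $c_{ji}$. Let $\theta2^Jc_{Ji}$ be the increments of $f_J$ between successive nodes. Define
$$h_j=\sum_{i=1}^{K'/2^j}(1+|c_{ji}|),\qquad H_j=\sum_{l=j}^Jh_l .$$
These integers determine the curves, and $\sum_{n\in\mathbb Z}e^{-1-|n|}<1$. Summing over the possible values of $(f_j,\dots,f_J)$ therefore gives
$$\sum e^{-H_j}\le1. \tag{S4.5}$$

For $j<J$ we have $|c_{ji}|\le3/2+|(g_j-g_{j+1})(i2^j)|/(\theta2^j)$. Hence
$$2^jh_j\le\tfrac52K'+\theta^{-1}\int|g_j'-g_{j+1}'| .$$
In particular $2^jh_j\le CK/\theta$, and this last bound also holds for $j=J$.

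The derivative $g'_j$ is the average of $f'$ on dyadic cells of length $2^j$. The differences $g_j'-g_{j+1}'$ are thus orthogonal, and their squared $L^2$ norms sum to at most $K'$. By Cauchy–Schwarz, their $L^1$ norms sum to at most $K'\sqrt J$. Consequently
$$\sum_j2^jH_j\le2\sum_j2^jh_j\le CKJ. \tag{S4.6}$$

**Chaining.** Let $j_0$ be the least integer with $\theta2^{j_0}\ge C_0$, for a large constant $C_0\geq1$. For large $\nu_0$ we have $j_0\le J$. Let $A_j$ be the matrix of the increment $q(f_j)-q(f_{j+1})$. For $j_0\le j<J$,
$$\sum_k|t_k(f_j)-t_k(f_{j+1})|\le r\theta4^j\sum_i|c_{ji}|+K'\le r\theta4^jh_j .$$
By (S4.3), $\|A_j\|_F^2\le C\theta4^jh_j/\nu$ for these $j$, and $\|A_J\|_F^2\le CK$. Also $\|A_j\|^2\le C2^j/\nu$ for $j_0\le j\le J$. Thus (S4.4) applies with $\lambda_j=2^{-j}\sqrt{\nu/\theta}$ once $C_0$ is large enough.

By (S4.4), (S4.5) and Markov's inequality, there are variables $\Xi_j\ge0$, not depending on $f$, with $pr(\Xi_j>y)\le2e^{-y}$ and
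$$|q(f_j)-q(f_{j+1})|\le C\lambda_j\|A_j\|_F^2+(H_j+\Xi_j)/\lambda_j\qquad\text{for all }f.$$
Sum over $j$, using (S4.6) and $2^J\le K$. This gives
$$E\max_f|q(f_{j_0})-q(0)|\le C\sqrt{\theta/\nu}\,KJ+CK(\nu\theta)^{-1/2}\le C\Lambda .$$

**The finest scale.** The cut-offs of $f$ and $f_{j_0}$ differ by at most $d=r2^{j_0}+1\le Cr/\theta$. For large $\nu_0$ we have $d\le m/8$.

Fix $f_{j_0}$. Let $F_k$ be the largest absolute change in $\xi(B_k)e(B_k)/m$ when each endpoint of $B_k$ moves by at most $d$. Expanding the product and applying (S1.1) gives $E\exp(cF_k\sqrt{m/d})\le2$. The $F_k$ with even indices are independent, as are those with odd indices. By Cauchy–Schwarz,
$$E\exp\Big(c\sqrt{m/d}\sum_kF_k\Big)\le2^{K'}.$$
Since $H_{j_0}\le CK/(\theta2^{j_0})\le CK$, (S4.5) leaves at most $e^{CK}$ possibilities for $f_{j_0}$. Therefore
$$E\max_f|q(f)-q(f_{j_0})|\le CK\sqrt{d/m}\le CK\nu^{-1/2}J^{1/4}\le C\Lambda .$$
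Finally, $q(0)=O_p(\sqrt K)=o_p(\sqrt N)$. With (S4.2), this proves the upper bound.

### S4.3 Lower bound

**A tree of curves.** Consider the scales $s$ that are powers of 8 in $[\sqrt\nu,\nu]$. In this subsection $J\asymp\log\nu$ denotes their number, and $\theta=1/(32\sqrt J)$. Let $K'\ge K/2$ be the largest multiple of the top scale that does not exceed $K$.

Start from $f=0$ and visit the scales in decreasing order. At scale $s$, the current curve is linear on each cell $[is,(i+1)s]\subset[0,K']$. Call a cell *free* if $|f'|\le1/8$ there. A child of the curve is obtained by adding or subtracting, on every free cell, the symmetric tent of height $\theta s/2$.

Each generation increases $\int f'^2$ by at most $\theta^2K'$, so always $\int f'^2\le K'/1024$. At least half the cells are therefore free. By the Varshamov–Gilbert bound, we can retain at least $\max(2,e^{cK/s})$ children, any two of which have opposite signs on at least $cK/s$ cells.

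Let $\mathcal F$ be the set of leaves, extended by zero to $[0,K]$. Then $\log|\mathcal F|\le2K/\sqrt\nu$. Every leaf is $1/4$-Lipschitz, so its subclass sizes lie between $\lfloor m-r/4\rfloor$ and $\lceil m+r/4\rceil$. Under either hypothesis on $r$, this gives $t(f)\in\mathcal T$. Also $\|f\|_\infty\le\theta\nu$, so $|t_k(f)-km|\le m/16$.

**Separation.** Write $q(f)=a(f)^\top\xi$, where $a_i(f)=e(B_k)/m$ for $i\in B_k$. Suppose the leaves $f$ and $\tilde f$ first separate at scale $s$.

On the middle half of a cell with opposite signs, their tents differ by at least $\theta s/2$. Later generations change this difference by at most $\theta s/7$. For large $\nu_0$ we have $\theta s\ge8$, and it follows that $|t_k-\tilde t_k|\ge r\theta s/8$ for at least $cK$ indices $k$.

Take such a $k$, say with $t_k>\tilde t_k$. For every $i\in(\tilde t_k,t_k]$,
$$a_i(f)-a_i(\tilde f)=\{e(B_k)-e(\tilde B_{k+1})\}/m .$$
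The numerator is a sum of order $m$ independent bounded centred terms, each with variance at least $c$. By the Paley–Zygmund inequality, its absolute value exceeds $c\sqrt m$ with probability at least $c$. These events are independent for indices at least three apart. Hence, except with probability $e^{-cK}$,
$$\|a(f)-a(\tilde f)\|^2\ge cK\theta s/\nu. \tag{S4.7}$$
There are at most $\exp(4K/\sqrt\nu)$ pairs of leaves. For large $\nu_0$, (S4.7) therefore holds for all pairs with probability tending to one.

**Gaussian comparison.** Condition on such a $\mathbf Z$, and replace $\xi$ by its Gaussian counterpart $\xi^G$. Attach an independent $N(0,c_1K\theta s/\nu)$ variable to each edge of the tree at scale $s$. Assign to each leaf the sum along its path.

For leaves that separate at scale $s$, these sums differ by a variable of variance at most $4c_1K\theta s/\nu$. For small $c_1$, (S4.7) and $V_i\ge c$ allow us to apply Sudakov–Fernique. Descending the tree along the largest available edge at each step gives
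$$E\Big\{\max_{\mathcal F}a(f)^\top\xi^G\ \Big|\ \mathbf Z\Big\}\ge c\sum_s\Big(\frac{K\theta s}\nu\Big)^{1/2}\Big(\frac Ks\Big)^{1/2}=cKJ\sqrt{\theta/\nu}\ge c\Lambda .$$

By (S4.1), with probability tending to one, $\mathbf Z$ also satisfies
$$\sum_i\max_{\mathcal F}|a_i(f)|^3\le CKm^{-1/2},\qquad\max_{\mathcal F}\|a(f)\|^2\le CK.$$
By Lemma 3, restoring $\xi$ changes the expected maximum by at most
$$C(Km^{-1/2})^{1/3}(K\nu^{-1/2})^{2/3}\le CK\nu^{-1/2},$$
and the conditional variance of the maximum is at most $CK$. Thus
$$\max_{\mathcal T}q(t)\ge c\Lambda-CK\nu^{-1/2}-o_p(\sqrt N).$$
The same argument applies to $-q$. The constants here do not depend on $\nu_0$. For large $\nu_0$, the terms $CK\nu^{-1/2}$ here and in (S4.2) total at most $c\Lambda/2$. This proves both lower bounds. ∎

## S5 Proof of Proposition 1

If $\|b-\beta\|\le H/\sqrt N$, the likelihood ratio for the whole sample satisfies
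$$E_b\{(dP_\beta^N/dP_b^N)^2\}\le(1+C\|b-\beta\|^2)^N\le e^{CH^2}.$$
Hence $P_\beta^N(\mathcal E)\le e^{CH^2/2}P_b^N(\mathcal E)^{1/2}$ for every event $\mathcal E$.

The proofs above apply under $P_{b_N}$ along any such sequence $b_N$, with the units ranked by $\pi(X;b_N)$. By continuity, $\kappa$ and $\tau$ may be replaced by their values at $\beta$. The restriction on $K$ in Theorem 2 was used only through Lemma 1, with room to spare. The preceding inequality transfers the conclusions, which are all statements in probability, to $P_\beta$.

The ball of radius $H/\sqrt N$ about $\beta$ contains a bounded number of grid points, so the conclusions hold simultaneously at all of them. For large $H$, the ball contains $\hat\beta$ with probability arbitrarily close to one. ∎

## S6 Proof of Proposition 2

Write $D(t)[Y']$ for $D(t)$ computed from an outcome $Y'$. The average of $\hat b_1-\hat b_0$ does not depend on $t$. By linearity, the doubly robust version of $D(t)$ is
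$$D(t)[Y-\gamma_Z^\top\varphi(X)]-\sum_{z,j}(\hat\gamma_{zj}-\gamma_{zj})\,D(t)[I(Z=z)\varphi_j(X)].$$
Theorems 1 and 2 apply to the first term.

Let $\zeta$ be an independent random sign. Both $I(Z=z)\varphi_j(X)+\zeta$ and $\zeta$ satisfy Assumption 1, so the upper bounds apply to their difference. Since $\hat\gamma_z\to_p\gamma_z$, the sum is uniformly $o_p(1)$ in the setting of Theorem 1, and uniformly $o_p(\Gamma)+o_p(1)$ in that of Theorem 2. ∎
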